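# Kernel Histogram Transform Ensembles with Small Cells: Sharp Bounds on the Benefit of Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel histogram transform ensembles average Gaussian support vector machines fitted on the cells of random grids. Hang, Lin, Liu and Wen proved almost optimal rates for cells of constant size, and left open whether the ensemble improves on a single member. We determine, up to constants, the best risk attainable in $C^{k,\alpha}$ with $n$ samples, $T$ members and $m$ samples per cell, under uniform design and away from the boundary. A single member has risk at least of order $1/m$. With the original transform, which stretches and then rotates, an ensemble gains at most a factor $\log^{d-1}n$, whatever is fitted in the cells. If the two operations are exchanged and $d\ge3$, the risk becomes
$$\frac1{mT}+\frac1{m^2}+n^{-\frac{2s}{2s+d}},\qquad s=k+\alpha .$$
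Thus averaging can square the risk, and the number of samples per cell needed for the minimax rate drops to its square root. No ensemble on data-independent convex cells does better if its regularization parameters are at least a suitable constant multiple of $1/n$. In the plane the last term acquires an unavoidable logarithmic factor, which we determine. We also show that only a strict majority of the bin widths need be of the optimal order.

## 1 Introduction

A direct solver for kernel regression needs cubic time and quadratic memory, so a large data set must be broken into small problems. Horizontal methods divide the sample at random and average the fits (Zhang et al., 2015). Vertical methods divide the input space and fit one regressor per cell (Meister and Steinwart, 2016). The resource that limits a vertical method is the number of samples in a cell, which we call its *load*.

Hang, Lin, Liu and Wen (2019), henceforth HLLW, randomize the partition by a histogram transform $H(x)=RSx+b$, made of a rotation, a stretching and a translation. Their kernel histogram transform ensemble (KHTE) averages localized Gaussian support vector machines (SVMs) over $T$ such partitions. They prove the rate $n^{-2s/(2s+d)+\xi}$ in $C^{k,\alpha}$ for bin widths of constant order, that is, for load of order $n$. Their experiments use at most a few thousand samples per cell. There the ensemble is more accurate than a single member, although the two have the same proved rate. Their conclusion asks for an explanation of the benefit of ensembles for SVMs in $C^{k,\alpha}$.

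We treat the load as a budget and determine how large this benefit can be. Our contributions are as follows.

*(i)* Under the bin width assumption of HLLW, an ensemble gains only a constant factor. Without that assumption it gains at most a power of a logarithm, and this power is attained. Both lower bounds hold for arbitrary regressors in the cells.

*(ii)* The obstruction is the order of the product $RS$. With $SR$ in its place, and with the same plain average and the same regularization parameter $1/n$, the risk in dimension $d\ge3$ falls like $1/(mT)$ until it reaches $1/m^2$ or the minimax rate.

*(iii)* We prove matching lower bounds for all convex partitions, with kernel widths that may vary from cell to cell. They give the exact loss in the plane and show how far the bin width assumption can be relaxed.

Section 2 defines the estimators. Section 3 states the results and compares them with earlier work. Section 4 contains the error analysis, Section 5 the proofs, and Section 6 concludes.

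## 2 Methodology

### 2.1 Preliminaries

Fix $d\ge2$, $k\in\mathbb N_0$ and $\alpha\in(0,1]$, and put $s=k+\alpha$. The constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $d,k,\alpha$ unless stated otherwise. We take $n$ larger than such a constant. We write $|A|$ for volume and $|x|$ for the Euclidean norm.

Let $\mathcal X=[0,1]^d$ and $\Omega=[1/4,3/4]^d$. The unit ball of $C^{k,\alpha}$ consists of the functions on $\mathcal X$ whose partial derivatives of orders $0,\dots,k$ are bounded by $1$, with those of order $k$ being $\alpha$-Hölder with constant $1$. Let $\mathcal P$ be the set of distributions on $\mathcal X\times[-1,1]$ for which $X$ is uniform and $f=\mathbb E(Y\mid X=\cdot)$ lies in this ball. For an estimator based on $n$ independent samples $(X_i,Y_i)$, the worst-case excess least squares risk on $\Omega$ is
$$\mathcal E(\hat f)=\sup_{\mathrm P\in\mathcal P}\ \mathbb E\int_\Omega(\hat f-f)^2\,dx .$$
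HLLW also use uniform design and a loss restricted to the interior when they compare ensembles with single histograms (their Section 3.3).

We put
$$h_*=n^{-\frac1{2s+d}},\qquad m_*=nh_*^d=h_*^{-2s},\qquad L=\log(em_*/m).$$
The minimax rate is $1/m_*$ (Stone, 1982).

### 2.2 Two Histogram Transforms

Let $R$ be a rotation, $S=\operatorname{diag}(1/h_1,\dots,1/h_d)$ and $b\in[0,1]^d$. We consider
$$H(x)=RSx+b\quad(\text{type RS}),\qquad H(x)=SRx+b\quad(\text{type SR}).$$
Type RS is the transform of HLLW. The cell of $x$ is $A_H(x)=\{y\in\mathcal X:\lfloor H(y)\rfloor=\lfloor H(x)\rfloor\}$. For either type, its diameter is at most $\sqrt d\max_ih_i$, and its volume is $\prod_ih_i$ unless the boundary of $\mathcal X$ cuts it.

The load of $H$ is $n\prod_ih_i$. A general finite partition of $\mathcal X$ has load at most $m$ if $n|A|\le m$ for every cell $A$.

We call $H$ *balanced* if $\min_ih_i\ge c_0\max_ih_i$ for a fixed $c_0\in(0,1]$. HLLW assume this throughout their theory. Constants in statements about balanced transforms may depend on $c_0$.

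### 2.3 Kernel Ensembles

Let $\mathcal H_\gamma$ be the reproducing kernel Hilbert space of $K_\gamma(x,y)=\exp(-|x-y|^2/\gamma^2)$. The SVM on a cell $A$ is
$$\hat f_A=\operatorname*{arg\,min}_{g\in\mathcal H_{\gamma_A}}\ \lambda_A\|g\|^2_{\mathcal H_{\gamma_A}}+\frac1n\sum_{X_i\in A}(Y_i-g(X_i))^2 .$$
We write $\rho_A=n\lambda_A$. Given $T$ partitions with cells $A_t(x)$, the *kernel ensemble* is the unclipped average
$$\hat f(x)=\frac1T\sum_{t=1}^T\hat f_{A_t(x)}(x).$$
Partitions and parameters may be random, but they are independent of the data.

More generally, $\hat f$ is a *local rule* if $\hat f(x)$ depends on the labels only through those $Y_i$ with $X_i\in U(x):=\bigcup_tA_t(x)$. This allows any regressor, any tuning inside the cells, any aggregation, and clipping.

## 3 Theoretical Results and Statements

### 3.1 Fundamental Assumptions

The first assumption is used in two of the lower bounds. Let $\mu_A(x)=n\int_AK_{\gamma_A}(x,y)\,dy$ be the expected kernel-weighted number of samples near $x$ in its cell. The constant $\rho_0=\rho_0(d)\ge1$ is fixed in Lemma 8.

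**Assumption A.** Every cell $A$ is convex, $\rho_A\ge1$, and $\rho_A+\mu_A(x)\ge\rho_0$ for $x\in A\cap\Omega$.

If $\lambda_A\ge\rho_0/n$, the kernel widths are unrestricted. The value $\lambda_A=1/n$ used by HLLW is covered as soon as $\mu_A\ge\rho_0$.

The second assumption describes the ensembles in our upper bound.

**Assumption B.** The transforms $H_1,\dots,H_T$ are i.i.d., of either type, with $b$ uniform and independent of $(R,S)$. Their load equals $m\ge1$, and $\max_ih_i\le\bar h\le\sqrt{h_*}$. All cells use $\gamma=1$ and the same $\rho\in[1/n,1]$, where $m\ge C_0\log(1/\rho)$ for a sufficiently large constant $C_0$.

The last condition is void for $\lambda=1/n$.

### 3.2 Lower Bounds for Local Rules

**Theorem 1.** Let $\hat f$ be a local rule on $T$ partitions of load at most $m$, where $1\le m\le m_*$.

1. For arbitrary partitions, $\mathcal E(\hat f)\gtrsim 1/m_*+1/(mT)$.
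2. For balanced transforms, $\mathcal E(\hat f)\gtrsim1/m$.
3. For arbitrary transforms of type RS, $\mathcal E(\hat f)\gtrsim1/(mL^{d-1})$.

### 3.3 Lower Bounds for Kernel Ensembles on Convex Cells

The next bound holds for each individual target, however smooth.

**Theorem 2.** Let a kernel ensemble of load at most $m$ satisfy Assumption A. For every $T$ and every regression function $f$ that vanishes outside $\Omega$,
$$\mathbb E\int_\Omega(\hat f-f)^2\ \ge\ \frac{\|f\|_2^2}{8(m+2)^2}.$$

Cells that are thin in at least half of the directions cause a further loss.

**Theorem 3.** Let a kernel ensemble satisfy Assumption A. Suppose that each cell lies within distance $w$ of some affine subspace of dimension $\lfloor d/2\rfloor$, where $1/n\le w\le h_*$. Then, for every $T$,
$$\mathcal E(\hat f)\gtrsim\Bigl(\frac{\log(eh_*/w)}n\Bigr)^{\frac{2s}{2s+d}}.$$

### 3.4 Upper Bound for KHTE

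Under Assumption B, define the relative overlap of two members by
$$\omega=\frac nm\,\mathbb E\,|A_{H_1}(x)\cap A_{H_2}(x)|\le1 .$$
Since $b$ is uniform, it does not depend on $x\in\Omega$.

**Theorem 4.** Under Assumption B,
$$\mathcal E(\hat f)\lesssim\bar h^{2s}+\frac\rho{m^2}+\frac1{mT}+\frac\omega m .$$

### 3.5 Sharp Rates

**Theorem 5.** Let $2\rho_0\le m\le m_*$ and $T\ge1$. Consider the kernel ensembles with $T$ members and load at most $m$ that satisfy Assumption A and use the partitions in one row of the table. The infimum of $\mathcal E(\hat f)$ over these ensembles is of order $1/(m\Gamma)$.

| Partitions | Gain $\Gamma$ | Order of the least load giving the minimax rate |
|---|---|---|
| Balanced transforms | $1$ | $m_*$ |
| Type RS | $\min\{T,\ m,\ L^{d-1}\}$ | $m_*$ |
| Type SR, or all convex partitions; $d=2$ | $\min\{T,\ m,\ (m_*/m)L^{-s/(s+1)}\}$ | $m_*$ |
| Type SR, or all convex partitions; $d\ge3$ | $\min\{T,\ m,\ m_*/m\}$ | $\sqrt{m_*}$ |

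In each row this order is attained by i.i.d. histogram transforms with $\gamma=1$ and $\lambda=1/n$.

The following corollary identifies the condition that replaces balance.

**Corollary 6.** Consider i.i.d. transforms of type SR with independent uniform $R$ and $b$, and with deterministic widths $h_*\ge h_1\ge\dots\ge h_d$ depending on $n$. Put $q=\lfloor d/2\rfloor+1$. Some choice of $T$ and of parameters satisfying Assumption A gives $\mathcal E(\hat f)=O(1/m_*)$ if and only if both $m/\sqrt{m_*}$ and $h_q/h_*$ stay bounded away from zero.

### 3.6 Comments and Discussions

*The benefit of the ensemble.* Let $d\ge3$ and $m=\sqrt{m_*}$. Every local rule on one partition has risk at least of order $n^{-s/(2s+d)}$. Every ensemble of type RS obeys the same bound up to logarithms. An ensemble of type SR with $T\asymp m$ has risk of order $n^{-2s/(2s+d)}$. At equal load, this answers the closing question of HLLW for every smoothness.

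Direct solvers need on the order of $nTm^2$ operations. For the minimax rate this is $nm_*^2$ with type RS and $nm_*^{3/2}$ with type SR. Bins of constant width need $n^3$.

*Why the order matters.* A cell of type RS is a rotated cube that is afterwards compressed along the coordinate axes. It is comparable to an axis-parallel box, whatever $R$ is. A cell of type SR is a thin box that is afterwards rotated, so two such cells through one point share few samples.

*Scope.* The restriction on $\lambda$ in Theorem 2 cannot be dropped. For $d\ge3$, Theorem 4 with $\lambda=n^{-2}$, $m\asymp\log n$, $T\ge m_*/m$ and the SR widths in the proof of Theorem 5 gives the minimax rate. By Theorem 1, no choice of $\lambda$ does this for type RS. All lower bounds also hold for the loss on the whole cube. The upper bound uses uniform design and the interior loss, so it does not subsume the distribution-free bound of HLLW.

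*Earlier work on kernel methods.* Meister and Steinwart (2016) and Hamm and Steinwart (2022) already obtain almost optimal rates on a single partition with shrinking cells. Theorem 1 shows that a single partition needs load of order $m_*$ to be minimax. The last row of Theorem 5 goes polynomially below that.

*Earlier work on forests.* Lin and Jeon (2006) proved the lower bound $m^{-1}\log^{1-d}n$ for nonadaptive axis-parallel forests; see Arnould et al. (2023) for forests with very small leaves. Part 3 of Theorem 1 uses the hyperbolic-cross geometry behind that bound. It adds that the rotations of HLLW do not escape this geometry, that no local regressor does, and that $L$ is the correct logarithm. The overlap computation for dyadic boxes follows Biau (2012) and Klusowski (2021).

Bias reduction by averaging over partitions goes back to Scott (1985). For forests with constant leaves it was developed by Arlot and Genuer (2014), Mourtada et al. (2020), and O'Reilly and Tran (2021). Bettinger et al. (2026) show that a single local average needs nearly isotropic cells to be optimal. Corollary 6 shows how much less an ensemble needs.

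*Borrowed tools.* The threshold $d/2$ is the square-integrability threshold for singular kernels, as in Belkin et al. (2019). The planar logarithm is the one in Córdoba's (1977) estimate for overlapping rectangles. Lemma 7 is a sampling inequality in the manner of Wendland and Rieger (2005). We also use the leave-one-out identity (Craven and Wahba, 1979), and exchangeability as in Mourtada and Rosasco (2022). To our knowledge, Theorems 2–5 and Corollary 6 are new.

## 4 Error Analysis

### 4.1 Leverages and Leave-one-out Matrices

Fix a cell $A$, and drop it from $\gamma_A$ and $\rho_A$. Write $K_x=K_\gamma(x,\cdot)$, let $\|\cdot\|$ be the norm of $\mathcal H_\gamma$, and put
$$\Sigma=\rho I+\sum_{X_i\in A}K_{X_i}\otimes K_{X_i},\qquad G(x,y)=\langle K_x,\Sigma^{-1}K_y\rangle,\qquad Q(x)=G(x,x).$$
Then $\hat f_A(x)=\sum_{X_i\in A}G(x,X_i)Y_i$. The definitions and Cauchy–Schwarz give
$$Q(x)=\sup_{g\neq0}\frac{g(x)^2}{\langle g,\Sigma g\rangle}\le\frac1\rho,\qquad G(x,y)^2\le Q(x)Q(y),\qquad\sum_{X_i\in A}G(x,X_i)^2\le Q(x).\tag{1}$$
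We keep $\rho$ fixed when samples are added or removed. By the Sherman–Morrison formula, adding a sample $(y,Y)$ with $y\in A$ changes $\hat f_A(x)$ by
$$\frac{G(x,y)}{1+Q(y)}\bigl(Y-\hat f_A(y)\bigr).\tag{2}$$

Now add an independent input $X_0$ and put $N=n+1$. For a function $g$, write $\mathbf g=(g(X_i))_{i=0}^n$. Each partition determines three $N\times N$ matrices.

- $W$ maps labels to fitted values when all $N$ points are used. It is block diagonal over the cells, with blocks $\mathbf K(\mathbf K+\rho I)^{-1}$, where $\mathbf K$ is the Gram matrix of the cell. Hence $W$ is symmetric and $0\preceq W\preceq I$.
- $V$ maps labels to leave-one-out predictions. Its diagonal is zero.
- $\mathbf Q=\operatorname{diag}(Q_i)$, where $Q_i$ is $Q(X_i)$ computed without $X_i$.

Taking $x=y=X_i$ in (2) gives
$$I-V=(I+\mathbf Q)(I-W).\tag{3}$$
Row $0$ of $V$ contains the weights of the original estimator at $X_0$, and the $N$ points are exchangeable. A bar over a matrix denotes its average over the $T$ members.

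**Lemma 7.** Let $\ell\in\mathbb N$, and let $B\subset A$ be convex with $\mu=n|B|>0$ and $\epsilon=\operatorname{diam}(B)/\gamma$. With probability at least $1-Ce^{-c\mu}$,
$$\sup_{x\in B}Q(x)\le C\bigl(\mu^{-1}+\epsilon^{2\ell}/\rho\bigr),$$
where $c,C$ depend only on $d$ and $\ell$.

For $x\in A$ put $\beta(x)=\rho_A/(\rho_A+1+\mu_A(x))$. Let $N_A$ be the number of samples in $A$, let $Q^*=\sup_AQ$, and let $\Lambda=\sqrt{N_AQ^*}$. By (1), $\sum_{X_i\in A}|G(x,X_i)|\le\Lambda$ on $A$.

**Lemma 8.** For a suitable $\rho_0(d)$, the following hold conditionally on the partition and its parameters.

1. Under Assumption A, $\mathbb EQ(x)^2\le\beta(x)/4$ for $x\in\Omega$.
2. Under Assumption B, every cell that meets $\Omega$ satisfies, for samples of size $n$ or $n-1$,
$$\mathbb E(Q^*)^6\lesssim m^{-6},\qquad\mathbb E\Lambda\lesssim1,\qquad\mathbb E\bigl[(Q^*)^2(1+\Lambda)^2\bigr]\lesssim m^{-2}.$$

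### 4.2 Bounding the Approximation Error Term

Define the bias on a fixed cell by
$$\mathcal B_Ag(x)=g(x)-\mathbb E\sum_{X_i\in A}G(x,X_i)g(X_i).$$
The random translation improves the bound $m^{-1/2}$ on the regularization bias to $m^{-1}$.

**Proposition 9.** Under Assumption B, for $\mathrm P\in\mathcal P$ and $x\in\Omega$,
$$|\mathcal B_{A_H(x)}f(x)|\lesssim\bar h^s+m^{-1/2},\qquad|\mathbb E_H\mathcal B_{A_H(x)}f(x)|\lesssim\bar h^s+\sqrt\rho/m .$$

### 4.3 Bounding the Sample Error Term

**Proposition 10.** Under Assumption B, any two fixed cells $A,A'$ that contain $x\in\Omega$ satisfy
$$|\operatorname{Cov}(\hat f_A(x),\hat f_{A'}(x))|\lesssim n|A\cap A'|/m^2+1/n .$$

**Lemma 11.** Let Assumption B hold.

1. For type RS, let $h_i=\bar h2^{-j_i}$, with $j$ uniform on $\{j\in\mathbb N_0^d:\sum_ij_i=J\}$. Then $\omega\lesssim(J+1)^{1-d}$.
2. For type SR, let $R$ be uniform and $h_1\ge\dots\ge h_d$ deterministic. With $q=\lfloor d/2\rfloor+1$, we have $\omega/m\lesssim(h_1/h_q)^{2q}/(nh_1^d)$.
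3. In the setting of part 2 with $d=2$, we have $\omega/m\lesssim\log(eh_1/h_2)/(nh_1^2)$.

The law in part 1 is a dyadic version of the log-uniform stretching of HLLW, conditioned on the volume.

### 4.4 Lower Bound of the Approximation Error

The matrix $I-V$ is not symmetric, so the biases of different members could in principle cancel. The next proposition rules this out. Let $\bar\beta(x)$ be the expected average of $\beta(x)$ over the members.

**Proposition 12.** Under Assumption A, if $f$ vanishes outside $\Omega$, then
$$\int f\,(f-\mathbb E\hat f)\ge\frac38\int f^2\bar\beta .$$

### 4.5 Lower Bound of the Sample Error

An ensemble of thin cells that reproduces bumps at one scale must respond to noise at many finer scales. Each of these scales contributes to its variance.

**Proposition 13.** In the setting of Theorem 3, let $\delta\le1/8$ be a power of two, and let $J\in\mathbb N_0$ satisfy $2^{-J}\delta\ge w$. Then
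$$\mathcal E(\hat f)\gtrsim\min\Bigl\{\delta^{2s},\ 2^{-2Jd},\ \frac{J+1}{n\delta^d}\Bigr\}.$$

This proposition and Theorem 1 use the same test functions. Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$. Tile $\Omega'=[3/8,5/8]^d$ by dyadic cubes $B_j$ of side $\delta$, and let $\varphi_j$ be $\varphi$ rescaled to $B_j$. For signs $\sigma_j\in\{\pm1\}$, put
$$g_\sigma=\sum_j\sigma_j\varphi_j,\qquad f_\sigma=a\delta^sg_\sigma .\tag{4}$$
For a small constant $a\le1/2$, every $f_\sigma$ is the regression function of some $\mathrm P\in\mathcal P$ with $Y\in\{\pm1\}$. The number $a_0=\|g_\sigma\|_2^2>0$ depends on neither $\delta$ nor $\sigma$.

## 5 Proofs

### 5.1 Proofs Related to Section 4.1

**Proof of Lemma 7.** The derivatives of order $\ell$ of $g\in\mathcal H_\gamma$ are bounded by $C\gamma^{-\ell}\|g\|$ (Steinwart and Christmann, 2008, Corollary 4.36). Hence a Taylor polynomial $p$ of degree less than $\ell$ satisfies $\sup_B|g-p|\le C\epsilon^\ell\|g\|$.

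By John's ellipsoid theorem, there are affine coordinates in which $B$ contains $(-1,1)^d$ and lies in the ball of radius $d^{3/2}$. Norms on polynomials of bounded degree are equivalent. So the supremum of $|p|$ on the cube controls both $\sup_B|p|$ and the gradient of $p$ on the cube. We can therefore divide the cube into a fixed number of congruent subcubes such that every polynomial of degree less than $\ell$ satisfies $|p|\ge c\sup_B|p|$ throughout at least one of them.

Each subcube occupies at least a fixed fraction of $B$. By Chernoff's bound, all of them contain at least $c\mu$ samples with probability at least $1-Ce^{-c\mu}$. On this event, average $p^2\le2g^2+2(g-p)^2$ over the samples in the subcube where $|p|$ is large. For every $g$ this gives
$$\sup_Bg^2\le\frac C\mu\sum_{X_i\in A}g(X_i)^2+C\epsilon^{2\ell}\|g\|^2\le C\Bigl(\frac1\mu+\frac{\epsilon^{2\ell}}\rho\Bigr)\langle g,\Sigma g\rangle .$$
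Now apply (1). ∎

**Proof of Lemma 8.** *Part 1.* We first show that, for convex $A$, $x\in A$ and $\rho\ge1$,
$$\mathbb EQ(x)^2\le C_d\,(\rho+\mu_A(x))^{-3/2}.\tag{5}$$
Let $D_j=\{y\in A:|y-x|\le j\gamma\}$ and $\mu_1=n|D_1|$. Convexity gives $|D_j|\le j^d|D_1|$, so
$$\mu_A(x)\le\sum_{j\ge1}e^{-(j-1)^2}j^d\mu_1\le C\mu_1 .$$
If $\mu_1\le\rho$, then (5) follows from $Q\le1/\rho$.

Otherwise put $\theta=\mu_1^{-1/(4d)}\le1$ and $B=x+\theta(D_1-x)\subset A$. Then $x\in B$, $n|B|=\mu_1^{3/4}$ and $\operatorname{diam}(B)/\gamma\le2\theta$. Lemma 7 with $\ell=2d$ gives $Q(x)\le C\mu_1^{-3/4}$ outside an event of probability at most $C\exp(-c\mu_1^{3/4})$. On that event $Q(x)\le1$. This proves (5).

Choose $\rho_0\ge1$ such that $C_du^{-3/2}\le1/(4(1+u))$ for all $u\ge\rho_0$. Part 1 follows with $u=\rho+\mu_A(x)$.

*Part 2.* For large $n$ the cells have diameter less than $1/4$. Those meeting $\Omega$ are therefore uncut and have volume $m/n$. Choose a constant $\ell$ with $h_*^\ell\le n^{-2}$, and apply Lemma 7 with $B=A$. Since $\epsilon^{2\ell}/\rho\lesssim1/n\le1/m$, we get
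$$\mathbb E(Q^*)^6\lesssim m^{-6}+\rho^{-6}e^{-cm}\lesssim m^{-6},$$
where the last step uses $m\ge C_0\log(1/\rho)$. The other two bounds follow from $\mathbb EN_A^2\le2m^2$ and Cauchy–Schwarz. ∎

### 5.2 Proofs Related to Section 4.2

**Proof of Proposition 9.** We first prove three bounds on a fixed cell $A$ that meets $\Omega$. Since $\mathbb E\Lambda\lesssim1$, every bounded $g$ satisfies
$$\sup_A|\mathcal B_Ag|\lesssim\sup_A|g|.\tag{6}$$
For $g\in\mathcal H_1$, the residual of the fit to the labels $g(X_i)$ is $\rho\Sigma^{-1}g$. Its absolute value at $y$ is at most $\sqrt{\rho Q(y)}\,\|g\|$. Hence
$$\sup_A|\mathcal B_Ag|\lesssim m^{-1/2}\|g\|.\tag{7}$$

The third bound is that, for $g,g'\in\mathcal H_1$,
$$\Bigl|\frac1{|A|}\int_Ag'\,\mathcal B_Ag\Bigr|\lesssim\frac{\sqrt\rho}m\|g\|\|g'\|.\tag{8}$$
To prove it, restrict all vectors and matrices to the block of $A$. Exchangeability and (3) give
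$$N\int_Ag'\,\mathcal B_Ag=\mathbb E\,\mathbf g'^\top(I-W)\mathbf g+\mathbb E\,\mathbf g'^\top\mathbf Q(I-W)\mathbf g .$$
Let $\Sigma_+$ be $\Sigma$ formed from all $N$ points. The first bilinear form equals $\rho\langle g',(\Sigma_+-\rho I)\Sigma_+^{-1}g\rangle$, so it is at most $\rho\|g\|\|g'\|$ in absolute value. For the second, use $|g'(X_i)|\le\|g'\|$ and
$$|((I-W)\mathbf g)_i|\le|((I-V)\mathbf g)_i|\le\sqrt{\rho Q_i}\,\|g\|.$$
Its expected absolute value is thus at most $N|A|\sqrt\rho\,\mathbb E(Q^*)^{3/2}\|g\|\|g'\|$. Dividing by $N|A|\ge m$ and using $\rho\le1$ proves (8).

Let $M$ be the linear part of $H$, and let $A_0=M^{-1}[0,1)^d$. Given $M$, we have $A_H(x)=x-Z+A_0$ with $Z$ uniform on $A_0$. The design and the kernel are translation invariant. Therefore
$$\mathcal B_0g(u):=\mathcal B_{z+A_0}[g(\cdot-z)](z+u),\qquad u\in A_0,$$
does not depend on $z$ as long as $z+A_0\subset\mathcal X$, and it satisfies (6)–(8).

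For a multi-index $\nu$ of order at most $k$, let $p_\nu$ be the Taylor polynomial of degree $k$ of $e^{|y|^2}y^\nu$ at $0$, and put $g_\nu(y)=e^{-|y|^2}p_\nu(y)$. Expanding $K_1(x,y)=e^{-|x|^2}e^{-|y|^2}e^{2x\cdot y}$ in powers of $x\cdot y$ shows that these finitely many functions belong to $\mathcal H_1$. On $A_0$ we have $g_\nu(y)=y^\nu+O(\bar h^{k+1})$.

Taylor's formula for $f$ at $x$ now gives, uniformly in $u,y\in A_0$,
$$f(x-u+y)=\sum_{\nu,\nu'}c_{\nu\nu'}\,g_{\nu'}(u)g_\nu(y)+O(\bar h^s).$$
The coefficients are bounded and depend only on $f$ and $x$. By (6),
$$\mathcal B_{A_H(x)}f(x)=\sum_{\nu,\nu'}c_{\nu\nu'}\,g_{\nu'}(Z)\,\mathcal B_0g_\nu(Z)+O(\bar h^s).$$
The first assertion follows from (7). The second follows by averaging over $Z$ and applying (8). ∎

### 5.3 Proofs Related to Section 4.3

**Proof of Proposition 10.** Put $F=\hat f_A(x)$, and let $F^{(i)}$ be its value without sample $i$. By (1) and (2),
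$$|F-F^{(i)}|\le\mathbf 1_A(X_i)\,\zeta_i,$$
where $\zeta_i$ is $Q^*(1+\Lambda)$ computed without sample $i$. The variable $\zeta_i$ is independent of that sample, and $\mathbb E\zeta_i^2\lesssim m^{-2}$ by Lemma 8.

Let $\mathbb E_i$ denote conditional expectation given the first $i$ samples, and put $\xi_i=\mathbb E_i(F-F^{(i)})$. Then $|\xi_i|\le\mathbf 1_A(X_i)\,\mathbb E_{i-1}\zeta_i$. Since $\mathbb E_iF^{(i)}=\mathbb E_{i-1}F^{(i)}$, the martingale differences of $F$ are $\xi_i-\mathbb E_{i-1}\xi_i$. Using primes for the cell $A'$, we obtain
$$|\operatorname{Cov}(F,F')|\le\sum_{i=1}^n\Bigl(\mathbb E|\xi_i\xi_i'|+\mathbb E|\mathbb E_{i-1}\xi_i\,\mathbb E_{i-1}\xi_i'|\Bigr)\lesssim\frac n{m^2}\bigl(|A\cap A'|+|A||A'|\bigr).$$
Finally, $|A|=|A'|=m/n$. ∎

**Proof of Lemma 11.** *Part 1.* For type RS, every $y\in A_H(x)$ satisfies
$$|S(y-x)|=|RS(y-x)|\le\sqrt d.\tag{9}$$
Thus $A_H(x)-x\subset\prod_i[-\sqrt dh_i,\sqrt dh_i]$. Two cells with exponents $j,j'$ intersect in volume at most
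$$C\prod_i\min\{h_i,h_i'\}=C\,\frac mn\,2^{-\|j-j'\|_1/2}.$$
The sum of $2^{-\|z\|_1/2}$ over $z\in\mathbb Z^d$ is finite, and $j'$ is uniform on $\binom{J+d-1}{d-1}$ values. This proves part 1.

*Parts 2 and 3.* Put $p(z)=\mathbb P(x+z\in A_H(x))$, so that $\omega/m=nm^{-2}\int p^2$. If $x+z\in A_H(x)$, then $|(Rz)_i|\le h_i$ for all $i$. In particular, $p(z)=0$ for $|z|>\sqrt dh_1$.

The vector $Rz/|z|$ is uniform on the unit sphere. Consider the part of the sphere on which the $i$-th coordinate is at most $t_i$ in absolute value for every $i>j$. The cone joining it to the origin lies in a box of volume $2^d\prod_{i>j}t_i$. Consequently
$$p(z)\lesssim|z|^{j-d}\prod_{i>j}h_i\le\frac mn\,h_j^{-j}|z|^{j-d},\qquad1\le j\le d .$$
For $j=q$ we have $2q>d$, so $\int p^2\lesssim(m/n)^2h_q^{-2q}h_1^{2q-d}$. This is part 2.

For $d=2$ and $j=1$ we get $p(z)\le\min\{1,Ch_2/|z|\}$. Hence $\int p^2\lesssim h_2^2\log(eh_1/h_2)$, which is part 3. ∎

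### 5.4 Proofs Related to Section 4.4

**Proof of Proposition 12.** By linearity it suffices to treat one fixed partition. Put $\mathcal D=\mathbf f^\top(I-W)\mathbf f$. Since $(I-W)^2\preceq I-W$, identity (3) gives
$$\mathbf f^\top(I-V)\mathbf f\ge\mathcal D-|\mathbf Q\mathbf f|\sqrt{\mathcal D}\ge\tfrac12\mathcal D-\tfrac12|\mathbf Q\mathbf f|^2.\tag{10}$$

Let $\kappa_i$ be the row sums of the Gram matrix $\mathbf K$ of a cell. The entries of $\mathbf K$ are nonnegative, so $\operatorname{diag}(\kappa_i)-\mathbf K$ is a graph Laplacian and is positive semidefinite. On the block of this cell it follows that
$$I-W=\rho(\mathbf K+\rho I)^{-1}\succeq\operatorname{diag}\Bigl(\frac\rho{\rho+\kappa_i}\Bigr).$$
We have $\mathbb E(\kappa_i\mid X_i=x)=1+\mu_A(x)$. Jensen's inequality therefore gives $\mathbb E\mathcal D\ge N\int f^2\beta$.

By Lemma 8, $\mathbb E|\mathbf Q\mathbf f|^2\le\frac N4\int f^2\beta$. By exchangeability, the left side of (10) has expectation $N\int f(f-\mathbb E\hat f)$. Taking expectations in (10) proves the claim. ∎

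### 5.5 Proofs Related to Section 4.5

**Proof of Proposition 13.** Write $\eta^2=\mathcal E(\hat f)$. We may assume
$$\eta\le c_1\min\{\delta^s,2^{-Jd}\}\tag{11}$$
for a small constant $c_1$, since otherwise the claim holds.

Let $\psi=\sum_j\varphi_j$. For a set $B$, let $\psi_B$ be the vector with entries $\psi(X_i)\mathbf 1_B(X_i)$. For $0\le l\le J$, define
$$\Phi_l=\sum_{B}\psi_B\psi_B^\top,\qquad\tau_l(M)=\frac1N\,\mathbb E\operatorname{tr}(M\Phi_l),$$
where $B$ runs over the dyadic cubes of side $2^{-l}\delta$.

*Step 1: the coarsest scale.* For uniform random signs in (4), we have $\mathbb E_\sigma\mathbf g_\sigma\mathbf g_\sigma^\top=\Phi_0$. The bias of the ensemble at $f_\sigma$ has $L_2(\Omega)$ norm at most $\eta$. Linearity, exchangeability and (11) give
$$\tau_0(\bar V)\ge a_0-\sqrt{a_0}\,\frac\eta{a\delta^s}\ge\frac{a_0}2 .$$

*Step 2: passing between $V$ and $W$.* Apply Proposition 12 to a fixed function in the unit ball of $C^{k,\alpha}$ that vanishes outside $\Omega$ and equals a positive constant on $\Omega'$. This gives $\int_{\Omega'}\bar\beta\lesssim\eta$. By Lemma 8, the average of $\mathbb E|\mathbf Q\psi_{\mathcal X}|^2$ over the members is at most $CN\eta$.

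By (3), $W-V=\mathbf Q(I-W)$. The vectors $\psi_B$ have disjoint supports, so
$$|\operatorname{tr}((W-V)\Phi_l)|\le\sum_B|\mathbf Q\psi_B|\,|\psi_B|\le\sqrt N\,|\mathbf Q\psi_{\mathcal X}| .$$
Hence $|\tau_l(\bar W)-\tau_l(\bar V)|\le C\sqrt\eta$ for all $l$.

*Step 3: the finer scales.* Fix a cell $A$ and a dyadic cube $B$ of side $\delta$, and put $r=2^{-l}\delta\ge w$. The subcubes $B'\subset B$ of side $r$ that meet $A$ lie within distance $(1+\sqrt d)r$ of a subspace of dimension $\lfloor d/2\rfloor$. Comparing volumes shows that there are at most $C2^{ld/2}$ of them.

Since $W\succeq0$ and $\psi_{A\cap B}=\sum_{B'}\psi_{A\cap B'}$, Cauchy–Schwarz gives
$$\psi_{A\cap B}^\top W\psi_{A\cap B}\le C2^{ld/2}\sum_{B'}\psi_{A\cap B'}^\top W\psi_{A\cap B'} .$$
Sum over $A$ and $B$, using that $W$ is block diagonal, and average over the members. We obtain $\tau_0(\bar W)\le C2^{ld/2}\tau_l(\bar W)$. If $c_1$ is small enough, Steps 1 and 2 and (11) now imply
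$$\tau_l(\bar V)\ge c\,2^{-ld/2},\qquad0\le l\le J.\tag{12}$$

*Step 4: adding the scales.* Put $\Phi=\sum_{l=0}^J2^{ld/2}\Phi_l$. By (12),
$$\mathbb E\operatorname{tr}(\bar V\Phi)\ge cN(J+1).$$
Let $i\ne j$. If $l\le J$ is the finest level at which $X_i$ and $X_j$ share a cube, then $\Phi_{ij}\le C2^{ld/2}$. They share a cube at level $l$ with probability $(2^{-l}\delta)^d$. Hence $\mathbb E\Phi_{ij}^2\le C(J+1)\delta^d$.

Taking $f=0$ with independent random signs as labels shows that
$$\mathbb E\sum_{i:X_i\in\Omega}\sum_j\bar V_{ij}^2\le N\eta^2.$$
The diagonal of $\bar V$ vanishes, and $\Phi_{ij}=0$ unless $X_i\in\Omega$. Cauchy–Schwarz therefore yields
$$c^2N^2(J+1)^2\le N\eta^2\cdot CN^2(J+1)\delta^d.$$
Thus $\eta^2\gtrsim(J+1)/(n\delta^d)$. ∎

### 5.6 Proofs Related to Section 3

**Proof of Theorem 1.** Suppose that $t\in(0,1]$ satisfies, for all $x$ and almost all partitions,
$$nt^{2s}\,|U(x)\cap(x+[-t,t]^d)|\le C.\tag{13}$$
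We claim that $\mathcal E(\hat f)\gtrsim t^{2s}$.

Use (4) with $\delta$ the largest power of two not exceeding $t/8$, and condition on the partitions. Let $x\in B_j$, and let $\sigma,\sigma'$ differ only at $j$. Let $P,P'$ be the corresponding laws of all inputs together with the labels in $U(x)$. Since $|f_\sigma|\le1/2$, condition (13) gives
$$\mathrm{KL}(P,P')\lesssim n\delta^{2s}|U(x)\cap B_j|\lesssim1.$$
The inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6) then gives
$$\mathbb E_P(\hat f(x)-f_\sigma(x))^2+\mathbb E_{P'}(\hat f(x)-f_{\sigma'}(x))^2\gtrsim\delta^{2s}\varphi_j(x)^2 .$$
Averaging over $\sigma$ and the partitions, and integrating over $x$, proves the claim.

For part 1, condition (13) holds with $t=h_*$. It also holds with $t=(mT)^{-1/(2s)}$, because $|U(x)|\le Tm/n$.

For part 2, every cell has diameter at most $C(m/n)^{1/d}$, so $|U(x)|\lesssim m/n$. Take $t=m^{-1/(2s)}$.

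For part 3, (9) and the inequality of arithmetic and geometric means give $\prod_i|y_i-x_i|\le m/n$ for every $y\in U(x)$. For $u\le1$, the set $\{z\in[0,1]^d:\prod_iz_i\le u\}$ has volume $u\sum_{j=0}^{d-1}\log^j(1/u)/j!$. Hence
$$|U(x)\cap(x+[-t,t]^d)|\lesssim\frac mn\log^{d-1}\Bigl(e+\frac{nt^d}m\Bigr).$$
Take $t=(mL^{d-1})^{-1/(2s)}$. Then $nt^d/m\le(m_*/m)^{1+d/(2s)}$, so the logarithm is at most $CL$ and (13) holds. ∎

**Proof of Theorem 2.** Since $\rho_A\ge1$ and $\mu_A\le m$, we have $\bar\beta\ge1/(m+2)$. Proposition 12 and Cauchy–Schwarz give
$$\|f-\mathbb E\hat f\|_{L_2(\Omega)}\ge\frac{3\|f\|_2}{8(m+2)}.$$
Square this, apply Jensen's inequality, and use $9/64\ge1/8$. ∎

**Proof of Theorem 3.** Put
$$J=\Bigl\lfloor\frac s{2d(2s+d)}\log_2\frac{h_*}w\Bigr\rfloor,$$
and let $\delta$ be the smallest power of two that is at least $h_*(J+1)^{1/(2s+d)}$. Then $2^{-J}\delta\ge w$, and $\delta\le1/8$ for large $n$.

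The first and third terms in Proposition 13 are both of order $(J+1)^{2s/(2s+d)}/m_*$. Since $h_*/w\le n$, the second is at least $m_*^{-1/2}$, which is larger. Finally, $J+1\asymp\log(eh_*/w)$. ∎

**Proof of Theorem 4.** Fix $x\in\Omega$ and put $F_t=\hat f_{A_t(x)}(x)-f(x)$. Then
$$\mathbb E(\hat f(x)-f(x))^2=\frac1T\mathbb EF_1^2+\Bigl(1-\frac1T\Bigr)\mathbb EF_1F_2 .$$
Proposition 9, and Proposition 10 with $A=A'$, give $\mathbb EF_1^2\lesssim\bar h^{2s}+1/m$. Since $H_1$ and $H_2$ are independent, the same propositions give
$$\mathbb EF_1F_2=\mathbb E\operatorname{Cov}(F_1,F_2\mid H_1,H_2)+(\mathbb EF_1)^2\lesssim\frac\omega m+\frac1n+\bar h^{2s}+\frac\rho{m^2}.$$
The function $y\mapsto\mathbb P(y\in A_H(x))$ on $\mathcal X$ has integral $m/n$, and its square has integral $\omega m/n$. Cauchy–Schwarz gives $1/n\le\omega/m$. Integrating over $x$ completes the proof. ∎

**Proof of Theorem 5.** *Lower bounds.* Rows 1, 2 and 4 follow from Theorems 1 and 2. For row 3 we also use Pál's inequality, which says that a planar convex set of minimal width $\Delta$ has area at least $\Delta^2/\sqrt3$. Each cell therefore lies within distance $w=\sqrt{m/n}=h_*\sqrt{m/m_*}$ of a line. Theorem 3 gives $\mathcal E(\hat f)\gtrsim L^{s/(s+1)}/m_*$.

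*Upper bounds.* Take $\gamma=\rho=1$ and a uniform rotation. Cells that meet $\Omega$ have $\mu_A\ge m/2\ge\rho_0$, so Assumption A holds. Apply Theorem 4 and Lemma 11 with the following widths.

- **Row 1.** Take $h_i=(m/n)^{1/d}\le h_*$, and use $\omega\le1$.
- **Row 2.** Use part 1 of Lemma 11 with $J=\lfloor\log_2(m_*/m)\rfloor$ and $\bar h=(2^Jm/n)^{1/d}\le h_*$. Then $\omega\lesssim L^{1-d}$ and $\bar h^{2s}\le1/m_*\lesssim1/(mL^{d-1})$.
- **Row 3.** Take $h_1=h_*L^{1/(2s+2)}$ and $h_2=m/(nh_1)$. Then $\log(eh_1/h_2)\lesssim L$, so $h_1^{2s}+\omega/m\lesssim L^{s/(s+1)}/m_*$.
- **Row 4.** Take $h_1=\dots=h_{d-1}=h_*$ and $h_d=h_*m/m_*$. Since $q\le d-1$, we get $h_1^{2s}+\omega/m\lesssim1/m_*$.

The last column follows by solving $m\Gamma\gtrsim m_*$ with $T$ unrestricted. ∎

**Proof of Corollary 6.** For sufficiency, take $\gamma=\rho=1$ and $T=\lceil m_*/m\rceil$, and apply Theorem 4 with part 2 of Lemma 11.

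For necessity, Theorem 2 shows that $m/\sqrt{m_*}$ is bounded away from zero. Each cell lies within distance $\sqrt d\,h_q$ of a subspace of dimension $q-1=\lfloor d/2\rfloor$. If $h_q/h_*\to0$ along a subsequence, then Theorem 3 with $w=\max\{\sqrt d\,h_q,1/n\}$ gives $m_*\mathcal E(\hat f)\to\infty$ along it. ∎

## 6 Conclusion

At a given number of samples per cell, the KHTE of HLLW improves on a single member by only a constant factor, and by only a logarithmic factor if its stretching is unrestricted. Rotating before stretching lets the same estimator square the risk of a member, down to the minimax rate. Under Assumption A this is optimal among all data-independent convex partitions, with an exact logarithmic correction in the plane.

Two questions remain open. We do not know whether Theorem 3 holds for regularization far below $1/n$, or whether the lower bounds extend to partitions that depend on the data.
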